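# One Learning Rate for Every Noise Level, Without Smooth Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Dahan and Levy gave a non-adaptive method for stochastic convex optimization whose excess loss is $O(D^2/(\eta T^2)+\tilde\sigma D/\sqrt T)$ for every learning rate $\eta\le 1/(2L)$. Its noise parameter $\tilde\sigma\asymp\sigma+\sigma_LD$ involves the smoothness $\sigma_L$ of the noise, and can be arbitrarily larger than the standard deviation $\sigma$. For the same learning rates, we give a non-adaptive method that replaces $\tilde\sigma$ by $\sigma+\min\{\sigma_LD,\ \sigma\log_2 T\}$. It requires only the expected loss to be smooth.

The inner routine of this method also makes the gradient small, at the rate $O(R/(\eta T^2)+\sigma\log T/\sqrt T)$, where $R$ is the initial distance to a minimizer. We show that this logarithm is necessary for all methods, adaptive or not, that use each sample once. As a result, the stochastic first-order complexity of finding an $\varepsilon$-stationary point of a smooth convex function is $\Theta\big(\sqrt{LR/\varepsilon}+\sigma^2\varepsilon^{-2}\log^2(LR/\varepsilon)\big)$. This closes the gap between one and three logarithms left by Foster et al. (2019).

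## 1 Introduction

In Stochastic Convex Optimization (SCO), the best learning rate usually depends on the noise level, which is rarely known. One remedy is to compute learning rates from the observed gradients. Another is to seek a noise-insensitive *oblivious* method. By this we mean a method that uses only projections onto the domain and linear combinations, with all coefficients fixed in advance by a learning rate $\eta$ and a budget $T$.

Dahan and Levy (2025) found such a method by combining two forms of momentum. Suppose the domain has diameter $D$ and every sampled loss is $L$-smooth. Their Theorem 5.2 shows that, for every $\eta\le1/(2L)$, their $\mu^2$-ExtraSGD has excess loss

$$
O\left(\frac{D^2}{\eta T^2}+\frac{\tilde\sigma D}{\sqrt T}\right),\qquad \tilde\sigma^2:=2\sigma^2+32\sigma_L^2D^2. \tag{1}
$$

Here $\sigma^2$ is the variance of the gradient noise and $\sigma_L$ is its mean-square Lipschitz constant.

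**The Cost of Smooth Samples:** The term $\sigma_LD$ need not shrink with the noise. On a ball around the origin, consider
$$f(x;z)=f(x)+z(\sigma^2/L)\cos(Lx^{(1)}/\sigma),$$
where $z$ is a random sign and $x^{(1)}$ is the first coordinate. The variance is at most $\sigma^2$, yet $\sigma_L=L$ for every $\sigma>0$. For $\sigma=LD/T^{3/2}$, the bound (1) is of order $LD^2/\sqrt T$ at best, while a tuned method attains $LD^2/T^2$. We reduce this polynomial gap to a logarithm.

**Contributions.** Let $R\le D$ be the initial distance to a minimizer. We design two oblivious methods and prove a lower bound.

- **An improvement of (1)** (Theorem 5.1). For every $\eta\le1/(2L)$, our method $\mu^2$-AP-SGD has excess loss
$$
O\left(\frac{R^2}{\eta T^2}+\frac{\bar\sigma D}{\sqrt T}\right),\qquad \bar\sigma:=\sigma+\min\{\sigma_LD,\ \sigma\log_2T\}\le\tilde\sigma. \tag{2}
$$
Only the expected loss has to be smooth, and $\sigma_L=\infty$ is allowed. In the example above, (2) gives $O(LD^2\log T/T^2)$.

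- **Small gradients with the same learning rate** (Theorems 4.1 and 4.2). The inner routine, AP-SGD, uses each sample once. It attains gradient norm $O(R/(\eta T^2)+\sigma\log T/\sqrt T)$, also on unbounded domains. Its excess loss is $O(R^2/(\eta T^2)+\sigma D\sqrt{\log T/T})$.

- **A matching lower bound for gradients** (Theorem 4.3). Every randomized method that uses each sample once needs $\Omega(\sigma^2\varepsilon^{-2}\log^2(LR/\varepsilon))$ samples to reach gradient norm $\varepsilon$. This holds even when the noise is additive and bounded.

The excess-loss bounds are improvements within the oblivious class. Adaptive methods that are given $D$ already attain $O(LD^2/T^2+\sigma D/\sqrt T)$ (Kavis et al., 2019). The gradient bounds improve the best upper and lower bounds known to us, including those for adaptive and fully tuned methods.

**Related Work:** Lan (2012) obtained the optimal excess loss with a learning rate that depends on $\sigma$. Aybat et al. (2019) and Vaswani et al. (2022) gave noise-independent schedules for strongly convex problems. For general convex problems, Attia and Koren (2025) showed that annealed SGD tolerates a learning rate that is too large by a factor $\rho$, at a cost as low as $\sqrt{\log\rho}$. Their method is not accelerated. We use their idea of starting the analysis at the unknown time when the schedule reaches the right scale.

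Allen-Zhu (2018) introduced recursive regularization for making stochastic gradients small. Building on it, Foster et al. (2019) bounded the oracle complexity by
$$
O\left(\sqrt{\tfrac{LR}{\varepsilon}}\log\tfrac{LR}{\varepsilon}+\tfrac{\sigma^2}{\varepsilon^2}\log^3\tfrac{\sigma}{\varepsilon}\right)
\qquad\text{and}\qquad
\Omega\left(\sqrt{\tfrac{LR}{\varepsilon}}+\tfrac{\sigma^2}{\varepsilon^2}\log\tfrac{LR}{\varepsilon}\right).
$$
In the noiseless case, Lan et al. (2023) removed the logarithm from this approach by using geometrically shrinking stage lengths, which we adopt. Recent uses of recursive regularization include Gupta and Li (2026), Alacaoglu (2026), and Lee and Kim (2026). The standard analysis adds up the errors of the stages by the triangle inequality. We save a logarithm by adding their squares.

Our outer loop keeps the combination of Anytime averaging (Cutkosky, 2019) and STORM (Cutkosky and Orabona, 2019) used by Dahan and Levy. Its subproblems have the form used in contracting proximal methods (Doikov and Nesterov, 2020), with an SVRG-type control variate (Johnson and Zhang, 2013).

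## 2 Setting

Let $\mathcal K\subseteq\mathbb R^d$ be closed and convex, with diameter $D\in(0,\infty]$. We minimize a convex function $f(x)=\mathbb E_zf(x;z)$ that has a minimizer $w^*$ over $\mathcal K$. We start from $x_0\in\mathcal K$ and put $R=\|x_0-w^*\|$. Samples $z$ are i.i.d., and the budget $T$ counts evaluations of $\nabla f(x;z)$ at points of $\mathcal K$.

**Assumptions.** Write $\xi(x;z)=\nabla f(x;z)-\nabla f(x)$. We assume the following for all $x,y\in\mathcal K$.

**Smooth expected loss:** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.

**Bounded variance:** $\mathbb E\,\xi(x;z)=0$ and $\mathbb E\|\xi(x;z)\|^2\le\sigma^2$.

We let $\sigma_L\in[0,\infty]$ be the smallest constant such that $\mathbb E\|\xi(x;z)-\xi(y;z)\|^2\le\sigma_L^2\|x-y\|^2$ for all distinct $x,y\in\mathcal K$. Its finiteness is not assumed.

**Notation:** $\Pi_{\mathcal K}$ is the Euclidean projection, $N_{\mathcal K}(x)$ is the normal cone, and $A_t=t(t+1)/2$. The operator $\partial(x):=\nabla f(x)+N_{\mathcal K}(x)$ is monotone. We measure stationarity by
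$$\mathcal G(x):=\min\{\|r\|:r\in\partial(x)\}.$$
It equals $\|\nabla f(x)\|$ when $\mathcal K=\mathbb R^d$. On bounded domains it controls the excess loss, since $f(x)-f(w^*)\le D\,\mathcal G(x)$.

## 3 Two Mechanisms

### 3.1 Mechanism I: Regularized Anytime Averaging

Given a center $c\in\mathcal K$ and $\lambda>0$, let $F(x)=f(x)+\frac\lambda2\|x-c\|^2$. The routine $\mathrm{Stage}(c,\lambda,N)$ approximately minimizes $F$. It starts its own iterates at $x_0=w_0=c$, and for $t=1,\dots,N$ it computes

$$
\begin{aligned}
\hat x_t&=\frac{A_{t-1}x_{t-1}+t\,w_{t-1}}{A_t},& g_t&=\nabla f(\hat x_t;z_t),\\
w_t&=\Pi_{\mathcal K}\Big(c-\frac{\sum_{\tau\le t}\tau g_\tau}{\lambda A_t+3/\eta}\Big),& x_t&=\frac{A_{t-1}x_{t-1}+t\,w_t}{A_t}.
\end{aligned}
$$

It returns $(x_N,w_N)$. This is accelerated dual averaging, and the next bound is of a standard type (Xiao, 2010; Ghadimi and Lan, 2012). Appendix A proves the form that we need.

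**Lemma 3.1.** *Let $\eta\le1/L$, $0<\lambda\le1/\eta$ and $\kappa=3/(\eta A_N)$. For every fixed $u\in\mathcal K$,*
$$
\mathbb EF(x_N)-F(u)+\frac{\lambda+\kappa}2\,\mathbb E\|u-w_N\|^2\le\frac\kappa2\|u-c\|^2+\frac{3\sigma^2}{\lambda N}.
$$

We will apply the lemma conditionally, so $c$ and $u$ may depend on samples drawn before the stage.

### 3.2 Mechanism II: Recentered Proximal Steps

The exact minimizer $p'$ of $F$ over $\mathcal K$ has the *residual* $r'=\lambda(c-p')\in\partial(p')$. It is classical that residual norms do not increase along exact proximal steps (Brézis and Lions, 1978). We need to know what happens when the center is inexact.

**Lemma 3.2.** *For every $p\in\mathcal K$ and $r\in\partial(p)$,*
$$\|r'\|^2\le\|r\|^2+\lambda^2\|c-p\|^2.$$

*Proof.* Put $u=\lambda(c-p)$, so that $\lambda(p'-p)=u-r'$. Monotonicity gives $(r'-r)\cdot(u-r')\ge0$. Therefore
$$
\|r\|^2+\|u\|^2-\|r'\|^2=\|r+u-r'\|^2+2(r'-r)\cdot(u-r')\ge0.\qquad\square
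$$

The bound has no cross term. Errors in successive centers therefore add in squares, even if they are biased or dependent.

## 4 Our Approach: Annealed Proximal Stages

Annealed Proximal SGD (AP-SGD) runs Mechanism I with geometrically increasing regularization. Each stage is centered at the output of the previous one. The schedule sweeps through the scales of $\lambda$, so it does not need to know which scale suits the noise.

> **Algorithm 1: AP-SGD**
>
> **Input:** $x_0\in\mathcal K$, learning rate $\eta$, integers $S,n\ge1$.
>
> **Initialize:** $c_0=x_0$.
>
> **For** $s=1,\dots,S$: set $\lambda_s=4^{s-S}/\eta$ and $N_s=n+16s\,2^{S-s}$, and compute
> $$(c_s,v_s)=\mathrm{Stage}(c_{s-1},\lambda_s,N_s).$$
>
> **Final step:** let $\hat g$ be the average of $n$ fresh stochastic gradients at $c_S$, and set $\bar x=\Pi_{\mathcal K}(c_S-\eta\hat g)$.
>
> **Output:** $\bar x$, and the auxiliary point $\bar y=v_1$.

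Since $\sum_{s\ge1}s2^{-s}=2$, the algorithm uses at most $(S+1)n+32\cdot2^S$ gradients.

**Theorem 4.1 (Stationarity).** *For every $\eta\le1/L$, Algorithm 1 satisfies*
$$
\sqrt{\mathbb E\,\mathcal G(\bar x)^2}\le\frac{20R}{\eta\,4^S}+60\,\sigma\sqrt{\frac Sn}.
$$
*If $f(x_0)-f(w^*)\le\Delta$, the first term may be replaced by $10\cdot2^{-S}\sqrt{\Delta/\eta}$.*

**Theorem 4.2 (Excess loss).** *Let $D<\infty$ and $\eta\le1/L$. There is a number $0<\Lambda\le8/(\eta4^S)$, depending only on $\eta,S,n$, such that for every fixed $u\in\mathcal K$,*
$$
\mathbb Ef(\bar x)-f(u)\le\frac\Lambda2\Big(\|u-x_0\|^2-\mathbb E\|u-\bar y\|^2\Big)+\frac{10\,\sigma D}{\sqrt n}.
$$

The proofs are in Section 4.3 and Appendix B. In Theorem 4.2, $\bar x$ comes from the end of the run while $\bar y$ comes from the first stage. This pairing gives a bound that telescopes at every noise level, which Section 5 will use.

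**Stability of AP-SGD.** Given $T\ge128$, take $S=\lfloor\log_2(T/64)\rfloor$ and $n=\lfloor T/(2S+2)\rfloor$. The algorithm then uses at most $T$ gradients. For every $\eta\le1/L$ and every $\sigma$,

$$
\sqrt{\mathbb E\,\mathcal G(\bar x)^2}=O\Big(\frac R{\eta T^2}+\frac{\sigma\log T}{\sqrt T}\Big),\qquad
\mathbb Ef(\bar x)-f(w^*)=O\Big(\frac{R^2}{\eta T^2}+\sigma D\sqrt{\frac{\log T}T}\Big). \tag{3}
$$

Neither noise term depends on $\eta$.

### 4.1 Extensions

**Unknown Budget.** Run the method from $x_0$ with doubling budgets, and report the last completed run. This changes only the constants in (3). The same applies to Theorem 5.1 below.

**A Stopping Criterion.** We have $\mathcal G(x)=\operatorname{dist}(-\nabla f(x),N_{\mathcal K}(x))$, which is 1-Lipschitz in $\nabla f(x)$. Averaging $T$ further gradients at $\bar x$ therefore estimates $\mathcal G(\bar x)$ with root-mean-square error at most $\sigma/\sqrt T$.

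### 4.2 Necessity of the Logarithm

A *single-point algorithm* chooses a query $x_t\in\mathbb R^d$ and receives $f(x_t;z_t)$ and $\nabla f(x_t;z_t)$ for a fresh sample $z_t$. Its queries and its output may be arbitrary measurable, randomized functions of past answers. This is the stochastic first-order oracle of Foster et al. (2019), and AP-SGD is such an algorithm.

**Theorem 4.3 (Lower bound).** *Let $L,R,\sigma>0$, $0<\varepsilon<LR/8$, and*
$$
1\le T\le\frac{\sigma^2}{256\,\varepsilon^2}\ln^2\frac{LR}{8\varepsilon}.
$$
*There is a dimension $d$ such that every single-point algorithm with $T$ queries has $\mathbb E\|\nabla f(x_{\rm out})\|>\varepsilon$ on some instance of the following form:*

- *$f$ is convex and $L$-smooth on $\mathbb R^d$, with $\|w^*\|\le R$ and $f(0)-f(w^*)\le4\varepsilon R$;*
- *$f(x;z)=f(x)+z\cdot x$, where $\mathbb Ez=0$ and $\|z\|\le\sigma$ almost surely.*

The proof is in Appendix D. The noise has heavy tails in each coordinate of a hidden basis, although its norm is bounded. An algorithm that does not know the basis cannot clip these coordinates.

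For comparison, deterministic algorithms need $\Omega(\sqrt{LR/\varepsilon})$ queries even without noise. Under the constraint $f(x_0)-f(w^*)\le\Delta$ instead, they need $\Omega(\sqrt{L\Delta}/\varepsilon)$ queries (Carmon et al., 2021; see Foster et al., 2019, Theorem 2).

**Corollary 4.4.** *Consider deterministic single-point algorithms in unrestricted dimension, as in Foster et al. (2019). The minimax number of queries needed for $\mathbb E\|\nabla f(x_{\rm out})\|\le\varepsilon$ is*
$$
\Theta\Big(\sqrt{\frac{LR}\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\log^2\frac{LR}\varepsilon\Big)\quad\text{given }\|x_0-w^*\|\le R,
$$
$$
\Theta\Big(\frac{\sqrt{L\Delta}}\varepsilon+\frac{\sigma^2}{\varepsilon^2}\log^2\frac{L\Delta}{\varepsilon^2}\Big)\quad\text{given }f(x_0)-f(w^*)\le\Delta,
$$
*whenever the argument of the logarithm exceeds an absolute constant. The noise terms are also necessary for randomized algorithms.*

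*Proof.* For the upper bounds, use Theorem 4.1 with $\eta=1/L$ and $n=1+\lfloor120^2S\sigma^2/\varepsilon^2\rfloor$. Take $S=\lceil\log_4(40LR/\varepsilon)\rceil$ in the first case and $S=\lceil\log_2(20\sqrt{L\Delta}/\varepsilon)\rceil$ in the second. For the lower bounds, combine the noiseless bounds with Theorem 4.3, taking $R=\Delta/(4\varepsilon)$ in the second case. $\square$

If $0<\sigma\le LR$, Theorem 4.3 applies with $\varepsilon=\sigma\ln T/(64\sqrt T)$, because then $\ln(LR/(8\varepsilon))\ge\frac14\ln T$. So with $\eta=1/L$, the gradient bound in (3) is optimal up to a constant for all these noise levels at once.

### 4.3 Proof of Theorem 4.1

Let $p_s$ minimize $f+\frac{\lambda_s}2\|\cdot-c_{s-1}\|^2$ over $\mathcal K$. Define
$$
r_s=\lambda_s(c_{s-1}-p_s)\in\partial(p_s),\qquad e_s=\lambda_s(c_s-p_s),\qquad\rho_s=\mathbb E\|r_s\|^2.
$$

**Part 1: One stage.** Since $N_s^2\ge256s^2/(\eta\lambda_s)$, we have
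$$
\kappa_s:=\frac3{\eta A_{N_s}}\le\frac{3\lambda_s}{128s^2}. \tag{4}
$$
Apply Lemma 3.1 with $u=p_s$. Strong convexity gives $F(c_s)-F(p_s)\ge\frac{\lambda_s}2\|c_s-p_s\|^2$. Multiplying by $2\lambda_s$ and using $N_s\ge n$, we obtain
$$
\mathbb E\|e_s\|^2\le\frac{3\rho_s}{128s^2}+\frac{6\sigma^2}n. \tag{5}
$$

**Part 2: Accumulation.** Lemma 3.2 gives $\|r_{s+1}\|^2\le\|r_s\|^2+16\|e_s\|^2$. Hence
$$\rho_{s+1}\le\Big(1+\frac3{8s^2}\Big)\rho_s+\frac{96\sigma^2}n.$$
Since $\prod_{s\ge1}(1+\frac3{8s^2})\le e^{\pi^2/16}<2$, it follows that
$$
\rho_S\le2\|r_1\|^2+192\,S\sigma^2/n. \tag{6}
$$

**Part 3: The final step.** Let $\zeta=\hat g-\nabla f(c_S)$, so that $\mathbb E\|\zeta\|^2\le\sigma^2/n$. Since $r_S\in\partial(p_S)$, we have $p_S=\Pi_{\mathcal K}(p_S+\eta r_S-\eta\nabla f(p_S))$. Projections are nonexpansive and $\lambda_S=1/\eta\ge L$, so
$$\|\bar x-p_S\|/\eta\le\|r_S\|+2\|e_S\|+\|\zeta\|.$$
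Moreover, $(c_S-\bar x)/\eta-\hat g\in N_{\mathcal K}(\bar x)$. Thus
$$
\mathcal G(\bar x)\le\frac2\eta\|\bar x-c_S\|+\|\zeta\|\le2\|r_S\|+6\|e_S\|+3\|\zeta\|.
$$
Minkowski's inequality, (5) and (6) now give
$$
\sqrt{\mathbb E\,\mathcal G(\bar x)^2}\le3\sqrt{\rho_S}+\frac{18\sigma}{\sqrt n}\le5\|r_1\|+60\,\sigma\sqrt{\frac Sn}.
$$

**Part 4: The first residual.** Lemma 3.2 with $(p,r)=(w^*,0)$ gives $\|r_1\|\le\lambda_1R$. Alternatively, convexity gives
$$\Delta\ge f(x_0)-f(p_1)\ge r_1\cdot(x_0-p_1)=\|r_1\|^2/\lambda_1.$$
Substituting $\lambda_1=4/(\eta4^S)$ proves both claims. $\square$

## 5 Double Momentum Version: $\mu^2$-AP-SGD

When $\sigma_LD\lesssim\sigma$, the noise term of the excess loss in (3) is larger than that of (1) by a factor $\sqrt{\log T}$. To obtain a bound that is never worse than (1), we place AP-SGD inside a double momentum loop with only $S\approx\log_2T$ rounds.

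In round $j$, Anytime averaging confines all queries to a copy of $\mathcal K$ shrunk by the factor $2/(j+1)$. If the noise is smooth, this shrinkage offsets the logarithm in (3). If it is not, the momentum correction amplifies the noise, but only by a factor of order $S$.

> **Algorithm 2: $\mu^2$-AP-SGD**
>
> **Input:** $x_0\in\mathcal K$, learning rate $\eta$, budget $T\ge150$.
>
> **Initialize:** let $S$ be the largest integer with $75S2^S\le T$. Set $B=2^S$, $n=\lceil B/S\rceil$ and $y_0=x_0$. Let $d_0$ be the average of $B$ stochastic gradients at $x_0$.
>
> **For** $j=1,\dots,S$, with $X_j(w):=x_{j-1}+\frac2{j+1}(w-x_{j-1})$:
>
> 1. **Iterate update.** Run Algorithm 1 from $y_{j-1}$ with parameters $\eta,S,n$. Answer each of its queries $w$, using a fresh $z$, by
> $$j\,\big[d_{j-1}+\nabla f(X_j(w);z)-\nabla f(x_{j-1};z)\big].$$
> Let $(w_j,y_j)$ be its output $(\bar x,\bar y)$.
> 2. **Query update.** Set $x_j=X_j(w_j)$.
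> 3. **Momentum update.** Draw $B$ fresh samples. Let $g_j$ and $\tilde g_{j-1}$ be their average gradients at $x_j$ and $x_{j-1}$. Set
> $$d_j=g_j+\tfrac j{j+1}(d_{j-1}-\tilde g_{j-1}).$$
>
> **Output:** $x_S$.

**Theorem 5.1 (Main result).** *Let $D<\infty$ and $\bar\sigma=\sigma+\min\{\sigma_LD,\ \sigma\log_2T\}$. For every $\eta\le1/(2L)$, Algorithm 2 uses at most $T$ gradient evaluations and satisfies*
$$
\mathbb Ef(x_S)-f(w^*)=O\left(\frac{R^2}{\eta T^2}+\frac{\bar\sigma D}{\sqrt T}\right).
$$
*Moreover, if $t_j$ evaluations have been used by the end of round $j$, then $\mathbb E\|d_j-\nabla f(x_j)\|^2=O(\bar\sigma^2/t_j)$. All hidden constants are absolute.*

The proof is in Appendix C. The second statement is the counterpart of the shrinking-error bound of Dahan and Levy (2025, Theorem 4.1), with $\bar\sigma$ in place of $\tilde\sigma$. It concerns only the ends of rounds, whereas theirs holds at every step.

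**Stability of $\mu^2$-AP-SGD.** Since $R\le D$ and $\bar\sigma\le\sigma+\sigma_LD\le\tilde\sigma$, our method satisfies (1) for every admissible $\eta$. Furthermore, every learning rate in the range
$$\frac1{2L+\bar\sigma T^{3/2}/D}\le\eta\le\frac1{2L}$$
gives excess loss $O(LD^2/T^2+\bar\sigma D/\sqrt T)$. This is within a factor $O(\log T)$ of the optimally tuned rate for all $\sigma$ and $\sigma_L$. The algorithm is told neither of them.

## 6 Conclusion

An oblivious method can be accelerated and insensitive to the noise level without smooth samples. For stationarity with single-point queries, the resulting complexity is optimal, including its logarithms. Compared with $\mu^2$-ExtraSGD, our methods have nested loops and larger constants, and we have not tested them empirically.

Two questions remain open. We do not know whether an oblivious method can attain excess loss $O(LD^2/T^2+\sigma D/\sqrt T)$ with no logarithm. Also, Theorem 4.3 does not cover methods that evaluate one sample at several points, since these can cancel additive noise. We have not determined the exact complexity of stationarity in that model.

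## Appendix A: Proof of Lemma 3.1

Let $q(w)=\frac\lambda2\|w-c\|^2$, $m_t=\lambda A_t+3/\eta$ and $\xi_t=g_t-\nabla f(\hat x_t)$. Define
$$
\psi_t(w)=\frac3{2\eta}\|w-c\|^2+\sum_{\tau\le t}\tau\big[f(\hat x_\tau)+g_\tau\cdot(w-\hat x_\tau)+q(w)\big].
$$
This function is $m_t$-strongly convex, and $w_t$ minimizes it over $\mathcal K$. Hence
$$
\psi_t(w_t)\ge\psi_{t-1}(w_{t-1})+\frac{m_{t-1}}2\|w_t-w_{t-1}\|^2+t\big[f(\hat x_t)+g_t\cdot(w_t-\hat x_t)+q(w_t)\big].
$$

We have $x_t-\hat x_t=(t/A_t)(w_t-w_{t-1})$ and $t^2\le2A_t$. Smoothness of $f$, together with convexity of $f$ and $q$, gives
$$
A_tF(x_t)\le A_{t-1}F(x_{t-1})+t\big[f(\hat x_t)+\nabla f(\hat x_t)\cdot(w_t-\hat x_t)+q(w_t)\big]+L\|w_t-w_{t-1}\|^2.
$$

Put $\Phi_t=A_tF(x_t)-\psi_t(w_t)$, so that $\Phi_0=0$. The assumptions on $\eta$ and $\lambda$ imply
$$m_{t-1}-2L\ge\lambda(A_{t-1}+1)\ge\lambda t^2/3.$$
Subtracting the bound on $\psi_t(w_t)$ from the bound on $A_tF(x_t)$, and then using Young's inequality, we get
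$$
\Phi_t-\Phi_{t-1}\le-t\,\xi_t\cdot(w_t-\hat x_t)-\frac{\lambda t^2}6\|w_t-w_{t-1}\|^2\le-t\,\xi_t\cdot(w_{t-1}-\hat x_t)+\frac{3\|\xi_t\|^2}{2\lambda}.
$$
The last inner product has mean zero, so $\mathbb E\Phi_N\le3N\sigma^2/(2\lambda)$.

Finally, strong convexity gives $\psi_N(w_N)\le\psi_N(u)-\frac{m_N}2\|u-w_N\|^2$. Convexity and unbiasedness give $\mathbb E\psi_N(u)\le A_NF(u)+\frac3{2\eta}\|u-c\|^2$. Combine these with the bound on $\mathbb E\Phi_N$, divide by $A_N$, and use $m_N/A_N=\lambda+\kappa$ and $A_N\ge N^2/2$. $\square$

## Appendix B: Proof of Theorem 4.2

Set $\Lambda=\lambda_1+\kappa_1$. By (4) we have $\kappa_s\le\lambda_s$, so $\Lambda\le2\lambda_1=8/(\eta4^S)$. Define
$$
Q=\frac{\sigma D}{\sqrt n},\qquad\lambda^*=\frac Q{D^2},\qquad\delta_s=\frac{3\sigma^2}{\lambda_sn}=\frac{3Q\lambda^*}{\lambda_s}.
$$

**Part 1: Individual steps.** Dropping the nonnegative regularizer at $c_s$ from Lemma 3.1 gives
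$$
\mathbb E[f(c_s)-f(u)]\le\frac{\lambda_s+\kappa_s}2\,\mathbb E\big[\|u-c_{s-1}\|^2-\|u-v_s\|^2\big]+\delta_s. \tag{7}
$$
Taking $u=c_{s-1}$ shows that $\mathbb Ef(c_s)\le\mathbb Ef(c_{s-1})+\delta_s$.

The point $\bar x$ minimizes $\hat g\cdot x+\frac1{2\eta}\|x-c_S\|^2$ over $\mathcal K$. With $\zeta=\hat g-\nabla f(c_S)$, smoothness and convexity therefore give, for all $u\in\mathcal K$,
$$
f(\bar x)-f(u)\le\nabla f(c_S)\cdot(\bar x-u)+\frac{\|\bar x-c_S\|^2}{2\eta}\le\frac{\|u-c_S\|^2}{2\eta}+D\|\zeta\|. \tag{8}
$$
Here $D\,\mathbb E\|\zeta\|\le Q$. Taking $u=c_S$ shows that $\mathbb Ef(\bar x)\le\mathbb Ef(c_S)+Q$.

**Part 2: Starting from stage $s$.** If $\lambda_s\ge\lambda^*$, then $\sum_{i\ge s}\delta_i\le4Q$. Apply (7) at stage $s$, and apply the two bounds on the increase of $\mathbb Ef$ to all later steps. This yields
$$
\mathbb Ef(\bar x)-f(u)\le\frac{\lambda_s+\kappa_s}2\,\mathbb E\big[\|u-c_{s-1}\|^2-\|u-v_s\|^2\big]+5Q. \tag{9}
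$$

**Part 3: Choosing the stage.** If $\lambda_1\ge\lambda^*$, then (9) with $s=1$ proves the theorem.

Suppose instead that $\lambda_1<\lambda^*$. Then $\frac\Lambda2\|u-\bar y\|^2\le\lambda_1D^2\le Q$, so it suffices to show that $\mathbb Ef(\bar x)-f(u)\le9Q$.

- If some stage has $\lambda_s\ge\lambda^*$, then the first such stage has $\lambda_s<4\lambda^*$. For this stage, the right side of (9) is at most $\lambda_sD^2+5Q\le9Q$.
- Otherwise $1/\eta=\lambda_S<\lambda^*$, and (8) gives the bound $3Q/2$. $\square$

## Appendix C: Proof of Theorem 5.1

**Part I: Budget.** Since $(S+1)n\le4B$, each call to Algorithm 1 makes at most $36B$ queries, and each query costs two evaluations. A round therefore costs at most $74B$ evaluations. The total is at most $B+74SB\le T$. By the choice of $S$, we also have $SB\ge T/300$ and $S\le\log_2T$.

**Part II: Noise of differences.** Let $\nu=\min\{\sigma_LD,\ S\sigma\}$, so that $\sigma+\nu\le\bar\sigma$. For $w\in\mathcal K$ we have $X_j(w)\in\mathcal K$ and $j\|X_j(w)-x_{j-1}\|\le2D$. Thus, for a fresh sample $z$,
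$$
j^2\,\mathbb E_z\|\xi(X_j(w);z)-\xi(x_{j-1};z)\|^2\le\min\{4\sigma_L^2D^2,\ 4j^2\sigma^2\}\le4\nu^2. \tag{10}
$$

**Part III: Momentum error.** This part follows the martingale argument of Dahan and Levy. Let $\epsilon_j=d_j-\nabla f(x_j)$. Let $\bar\xi_j(x)$ be the average of $\xi(x;z)$ over the batch used to compute $d_j$. The momentum update reads
$$
(j+1)\epsilon_j=j\,\epsilon_{j-1}+M_j,\qquad M_j=\bar\xi_j(x_j)+j\big(\bar\xi_j(x_j)-\bar\xi_j(x_{j-1})\big).
$$
Set $M_0=\epsilon_0$. Given everything that precedes its batch, $M_j$ has mean zero. By (10) and Minkowski's inequality, $\mathbb E\|M_j\|^2\le(\sigma+2\nu)^2/B$. Since $(j+1)\epsilon_j=\sum_{i=0}^jM_i$, we obtain
$$
\mathbb E\|\epsilon_j\|^2\le\frac{(\sigma+2\nu)^2}{(j+1)B}. \tag{11}
$$
As $t_j\le74(j+1)B$, this proves the second claim.

**Part IV: One round.** Condition on the history before round $j$, and define
$$\phi_j(w)=A_jf(X_j(w))+j\,\epsilon_{j-1}\cdot w.$$
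This function is convex. Its gradient is $j(\nabla f(X_j(w))+\epsilon_{j-1})$, which is $2L$-Lipschitz. The answers given to Algorithm 1 are unbiased for this gradient, and their variance is at most $4\nu^2$ by (10). Since $\eta\le1/(2L)$, Theorem 4.2 applies to $\phi_j$ with $u=w^*$. After taking total expectations,
$$
\mathbb E[\phi_j(w_j)-\phi_j(w^*)]\le\frac\Lambda2\,\mathbb E\big[\|w^*-y_{j-1}\|^2-\|w^*-y_j\|^2\big]+\frac{20\nu D}{\sqrt n}.
$$
The number $\Lambda\le8/(\eta B^2)$ is the same in all rounds.

By convexity, $A_jf(X_j(w^*))\le A_{j-1}f(x_{j-1})+jf(w^*)$. Writing $\Delta_j=f(x_j)-f(w^*)$, we deduce that
$$
A_j\Delta_j-A_{j-1}\Delta_{j-1}\le\phi_j(w_j)-\phi_j(w^*)+jD\|\epsilon_{j-1}\|.
$$

**Part V: Summation.** Sum over $j$. By (11), $j\,\mathbb E\|\epsilon_{j-1}\|\le(\sigma+2\nu)\sqrt{j/B}$. Using also $n\ge B/S$, we get
$$
A_S\,\mathbb E\Delta_S\le\frac{4R^2}{\eta B^2}+(\sigma+22\nu)\frac{DS^{3/2}}{\sqrt B}.
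$$
Dividing by $A_S\ge S^2/2$ gives
$$
\mathbb E\Delta_S\le\frac{8R^2}{\eta(SB)^2}+\frac{44\,\bar\sigma D}{\sqrt{SB}}.
$$
The theorem follows from $SB\ge T/300$. $\square$

## Appendix D: Proof of Theorem 4.3

We first show that every *linear* method fails on a scalar problem with constant probability. We then show that, after a random rotation, an arbitrary algorithm acts on all hidden coordinates by one common linear method.

Random rotations are standard in oracle lower bounds (e.g., Woodworth and Srebro, 2017). Reducing high-dimensional methods to scalar recursions is in the spirit of Celentano et al. (2020). The gradual sampling of the rotation is also a known device (e.g., Lu, 2021).

The notation in this appendix is local. Set
$$
a=4\varepsilon,\qquad\delta=\frac aL,\qquad\ell=\ln\frac R{2\delta}=\ln\frac{LR}{8\varepsilon}>0,\qquad b=\frac{2a}\ell.
$$
Let $h$ be the Huber function with $h(0)=0$ and $h'(v)=\max\{-a,\min\{a,Lv\}\}$. It is convex and $L$-smooth, and $|h'(v)|=a$ whenever $|v|>\delta$.

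Let $\xi$ be a symmetric random variable with $|\xi|=b\min\{1/Y,\ T\}$, where $Y$ is uniform on $(0,1)$. Then
$$
\Pr(|\xi|>v)=\min\{1,b/v\}\quad\text{for }0<v<bT,\qquad\mathbb E\xi^2\le2b^2T\le\sigma^2/2. \tag{12}
$$
The last inequality is the assumption on $T$.

### D.1 Linear methods fail in one dimension

Let $\omega=(\theta,\xi_1,\dots,\xi_T,\gamma_1,\dots,\gamma_{T+1})$ have independent entries. Here $\theta$ is uniform on $[-R,R]$, the $\xi_t$ are copies of $\xi$, and the $\gamma_t$ are standard Gaussian. For an array $P=(c_{t,s},c'_{t,s})$ of real coefficients, define
$$
X_t=\sum_{s<t}c_{t,s}G_s+\sum_{s\le t}c'_{t,s}\gamma_s\quad(t\le T+1),\qquad G_t=h'(X_t-\theta)+\xi_t\quad(t\le T). \tag{13}
$$
We say that $P$ *fails* on $\omega$ if $|X_{T+1}-\theta|>\delta$.

**Lemma D.1.** *Every fixed array $P$ fails with probability at least $0.3$.*

*Proof.* Write $c_s=c_{T+1,s}$ and $\Gamma=\sum_sc'_{T+1,s}\gamma_s$. Then
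$$
X_{T+1}-\theta=\sum_sc_s\xi_s+\Gamma-\theta+\sum_sc_sh'(X_s-\theta).
$$
For $0\le s\le T$, let $W_s=\delta+a\sum_{t>s}|c_t|$.

**Case 1: $W_0\le R/2$.** Success implies $|\sum_sc_s\xi_s+\Gamma-\theta|\le W_0$. Since $\theta$ is uniform and independent of the other terms, this has probability at most $1/2$.

**Case 2: $W_0>R/2$.** Call an index $s$ *large* if $|c_s\xi_s|>W_s$. We first show that a large index is likely to exist.

Put $q_s=a|c_s|/W_s$. Since $W_{s-1}=(1+q_s)W_s$ and $W_T=\delta$, we have
$$\sum_sq_s\ge\sum_s\ln(1+q_s)=\ln(W_0/\delta)\ge\ell.$$
The indices with $q_s>\ell/(2T)$ therefore contribute at least $\ell/2$ to $\sum_sq_s$. Each such index has $a/q_s<bT$, so by (12) it is large with probability $\min\{1,2q_s/\ell\}$. These probabilities sum to at least $1$. By independence, some index is large with probability at least $1-1/e$.

On this event, pair $\omega$ with the outcome obtained by flipping the sign of $\xi_s$ at the first large index $s$. Largeness depends only on absolute values, so this pairing is a measure-preserving involution.

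The variables $X_1,\dots,X_s$ do not involve $\xi_s$. We can therefore write
$$X_{T+1}-\theta=c_s\xi_s+Z+\sum_{t>s}c_th'(X_t-\theta),$$
where $Z$ is the same for both outcomes of the pair. If both outcomes were successes, we would have $|Z+c_s\xi_s|\le W_s$ and $|Z-c_s\xi_s|\le W_s$. This contradicts $|c_s\xi_s|>W_s$. So at least one outcome of each pair fails, and the failure probability is at least $(1-1/e)/2>0.3$. $\square$

**Lemma D.2.** *Let $\omega^1,\dots,\omega^d$ be independent copies of $\omega$. If $d$ is large enough, then with probability at least $0.9$, every array $P$ fails on at least $d/4$ of them.*

*Proof.* The function $h'$ has three linear pieces. Failure is therefore described by one finite Boolean combination of polynomial inequalities in $(P,\omega)$. A family of sets defined by such a formula, with finitely many real parameters $P$, has finite VC dimension (Goldberg and Jerrum, 1995). Empirical frequencies then converge to probabilities uniformly over the family, in probability (Vapnik and Chervonenkis, 1971). Now apply Lemma D.1. The event in the statement is semialgebraic, and hence measurable. $\square$

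Since the conclusion holds for all arrays at once, it also covers arrays that depend on the data.

### D.2 The instance

Take $d>2T+1$, and collect the entries of $\omega^1,\dots,\omega^d$ into vectors $\boldsymbol\theta,\boldsymbol\xi_t,\boldsymbol\gamma_t\in\mathbb R^d$. Let $U$ be a Haar-distributed orthogonal matrix, independent of $\boldsymbol\theta$, the $\boldsymbol\xi_t$, and the algorithm's internal randomness. Define
$$
f(x)=\frac1d\sum_{i=1}^dh\big(\sqrt d\,(Ux)_i-\theta^i\big),\qquad z_t=\frac{U^\top\boldsymbol\xi_t}{\sqrt d},\qquad f(x;z)=f(x)+z\cdot x.
$$
The function $f$ is convex and $L$-smooth. Its minimizer $w^*=U^\top\boldsymbol\theta/\sqrt d$ has norm at most $R$, and $f(0)-f(w^*)\le aR=4\varepsilon R$.

Let $x_1,\dots,x_T$ be the queries of the algorithm, and let $x_{T+1}$ be its output. Put
$$\mathbf X_t=\sqrt d\,Ux_t,\qquad\mathbf G_t=h'(\mathbf X_t-\boldsymbol\theta)+\boldsymbol\xi_t,$$
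with $h'$ applied coordinatewise. The oracle returns the gradient $U^\top\mathbf G_t/\sqrt d$. The function value that it returns is determined by $\mathbf X_t$, $\boldsymbol\theta$ and $\boldsymbol\xi_t$.

### D.3 Every algorithm is linear in the hidden basis

**Lemma D.3.** *The matrix $U$ can be coupled with the vectors $\boldsymbol\gamma_t$ so that, almost surely, for every $t\le T+1$,*
$$\mathbf X_t\in\operatorname{span}\{\mathbf G_1,\dots,\mathbf G_{t-1},\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_t\}.$$

*Proof.* Condition on $\boldsymbol\theta$, the $\boldsymbol\xi_t$, and the algorithm's internal randomness. We generate $U$ gradually. At each moment it is known on a subspace $V$, which is initially $\{0\}$. Given everything revealed so far, the rest of $U$ is a uniformly random isometry from $V^\perp$ onto $(UV)^\perp$.

By invariance of Haar measure, each of the following steps samples from the correct conditional law and preserves this property.

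- **Revealing $Ux_t$.** The point $x_t$ is determined by past answers. Write $x_t=x'+x''$ with $x'\in V$ and $x''\perp V$. Let $\tilde{\boldsymbol\gamma}_t$ be the projection of $\boldsymbol\gamma_t$ onto $(UV)^\perp$. Set $Ux''=\|x''\|\,\tilde{\boldsymbol\gamma}_t/\|\tilde{\boldsymbol\gamma}_t\|$, and add $x_t$ to $V$.
- **Revealing $U^\top\mathbf G_t$**, for $t\le T$. The vector $\mathbf G_t$ and the function value are now determined. Generate $U^\top\mathbf G_t$ in the same way, with the roles of $V$ and $UV$ exchanged and with a separate Gaussian vector. Add it to $V$.

The dimension of $V$ never exceeds $2T+1<d$, so these steps are almost surely well defined. At the end, complete $U$ uniformly at random. It is then Haar distributed given the conditioned variables, as required.

The first step places $\mathbf X_t$, and the enlarged space $UV$, inside the span of the old space $UV$ and $\boldsymbol\gamma_t$. The second step adds only $\mathbf G_t$ to $UV$. The claim follows by induction. $\square$

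### D.4 Completing the proof

By Lemma D.3, in almost every run there is one array $P$ such that each coordinate $i$ of $(\mathbf X_t,\mathbf G_t)_t$ obeys (13) with input $\omega^i$. On the event of Lemma D.2, this array fails on at least $d/4$ coordinates. Hence
$$
\|\nabla f(x_{T+1})\|^2=\frac1d\sum_{i=1}^dh'\big((\mathbf X_{T+1})_i-\theta^i\big)^2\ge\frac{a^2}4=(2\varepsilon)^2.
$$

It remains to make the noise bounded. Replace $z_t$ by $0$ whenever $\|z_t\|>\sigma$. Given $(U,\boldsymbol\theta)$, the modified samples are i.i.d., symmetric, and bounded by $\sigma$. By (12) and the law of large numbers, for large $d$ none of the $T$ samples is modified, with probability at least $0.9$. In that case the run is unchanged.

Thus, under the modified noise, $\|\nabla f(x_{T+1})\|\ge2\varepsilon$ with probability at least $0.8$. The required dimension does not depend on the algorithm. By averaging, some fixed pair $(U,\boldsymbol\theta)$ gives $\mathbb E\|\nabla f(x_{T+1})\|\ge1.6\,\varepsilon>\varepsilon$. $\square$
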